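\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\ud{\mathrm d}
\def\e{\mathrm e}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\JF{\mathcal J^F}
\def\JI{\mathcal J^I}
\def\etam{\eta_{\mathrm{max}}}
\def\eps{\varepsilon}

\title[Sustainable investment in a growing firm]{Strategic sustainable investment in a growing firm: unravelling and a random zero-noise limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Angelis, Graciani Rodrigues and Tankov solved a game of irreversible investment and emission abatement when the firm's profits have no noise and drift $\mu\le0$. We show that this sign condition is sharp and we determine what replaces their solution. As in their explicit construction, the investor reacts to past abatement but optimizes against a given abatement process. If $\mu>0$ and their investment boundary grows subexponentially, no deterministic equilibrium of the noiseless game contains any abatement. With linear and Cobb--Douglas profit functions, that game still has exactly one equilibrium investment boundary. It is explicit, and a firm starting inside the abatement region gives up at a random time with an explicit hazard rate. No equilibrium pays the firm more. For initial states in that region and below the investment boundary, we construct exact pure equilibria with small volatility that are asymptotically best for the firm. Along every such family, cumulative abatement converges in law to the same non-degenerate limit.
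\end{abstract}

\maketitle

\section{INTRODUCTION}

An investor with environmental preferences can lead a profit-seeking firm to cut its emissions, because a greener firm attracts more capital. De Angelis, Graciani Rodrigues and Tankov \cite{DGT} model this as a nonzero-sum game for the production capacity $X$ and the cumulative abatement $R$. They solve it explicitly when the volatility $\sigma$ is zero and the drift $\mu$ of the capacity is nonpositive. The investor then keeps $X$ above a boundary $a(R)$, and the firm abates forever once $X$ is below a second boundary $b(R)$. They propose this deterministic solution as an approximation of the stochastic game, for which their baseline calibration has $\mu=0.0741>0$.

In this paper we ask whether the explicit solution extends to a firm that grows on its own. We keep the equilibrium notion under which that solution is established (Definition \ref{def:eq}), and we take $\mu$ positive and smaller than the discount rates.

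Our first result is negative. If $\sigma=0$ and $a$ grows subexponentially, then \emph{every deterministic equilibrium has zero abatement}, however small $\mu>0$ is. A growing firm eventually outgrows its investor, so there is a last investment date, and the firm stops abating on that date. The investor would then like to move her last units of capital earlier, or else to withhold them. Hence the last date is time zero.

Our second result shows that randomization stops this unravelling. For the linear and Cobb--Douglas benchmark of \cite{DGT}, with $\sigma=0$, there is exactly one equilibrium investment boundary. It consists of two power curves joined by an exponential arc. Along the arc the firm is indifferent about continuing, and it quits at the rate that makes the investor just willing to go on. Total abatement has an explicit density on a bounded interval. Whatever strategy the investor uses, no equilibrium gives the firm a higher payoff or takes abatement beyond that interval.

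Our third result concerns small noise in the same benchmark. As $\sigma\to0$, equilibrium abatement can have a deterministic limit only if that limit is zero. From initial states inside the abatement region, equilibria that are asymptotically best for the firm converge to the randomized solution. We construct such equilibria in the Brownian filtration when the initial state is also below the investment boundary. They use no lottery, yet the variance of abatement stays bounded away from zero as the noise vanishes.

There are two limits to these results. We do not treat the game in which the firm also uses a feedback strategy, which is the setting of the verification theorem and the numerical scheme of \cite{DGT}. Also, for $\sigma>0$ we show that equilibrium boundaries must converge to our explicit one, but we do not prove that they exist. The equilibria we construct for $\sigma>0$ use a trigger strategy.

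\subsection{Review of literature}
The closest work is \cite{DGT}, and we know of no earlier solution of its game with $\mu>0$. Our treatment of the investor uses standard tools from irreversible investment: first-order conditions \cite{RS,Fe}, and the link between investment and optimal stopping \cite{BK}. The idea of letting the firm walk away when its detrended capacity peaks is borrowed from the argument of Bulow and Rogoff \cite{BR} on sovereign debt. The indifference of a large agent who cannot commit is familiar from DeMarzo and He \cite{DH}.

Stopping games for diffusions may have mixed Markov equilibria but no pure ones \cite{DGM,CL}. Here it is the sign of the drift that decides whether mixing is needed, and the law of the mixing can be computed.

Random zero-noise limits go back to Bafico and Baldi \cite{BB} for differential equations. Delarue and Foguen Tchuendom \cite{DF} found one in a mean-field game. Their limit is a coin toss between two deterministic equilibria, and it is random for a singular initial condition. Ours occurs on an open set of initial states and has a density, and no path in its support with positive abatement is itself a deterministic equilibrium. It can be viewed as a dynamic analogue of Harsanyi's purification \cite{Ha}.

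\subsection{Structure of the paper}
Section \ref{sec:model} contains the model and the statements. Section \ref{sec:unravel} proves the unravelling theorem. Section \ref{sec:zero} solves the noiseless game and identifies the limits of equilibria. Section \ref{sec:noise} constructs equilibria with small noise, and Section \ref{sec:concl} concludes.

\section{Model formulation and main results}\label{sec:model}

\subsection{Model formulation}
Let $(\Omega,\mathcal F,\mathbb F,\P)$ satisfy the usual conditions. If $\sigma>0$ it carries an $\mathbb F$-Brownian motion $B$, and $\mathbb F$ may be larger than the filtration of $B$. The class $\mathcal A_F$ consists of the progressively measurable processes $\eta$ with values in $[0,\etam]$. The class $\mathcal A_I$ consists of the adapted, nondecreasing, c\`adl\`ag processes $\nu$ with $\nu_{0-}=0$ and $\E\int_{[0,\infty)}\e^{-\rho t}\ud\nu_t<\infty$. For $(r,x)\in(0,\infty)^2$ the state is
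\[
R_t=r+\int_0^t\eta_s\ud s,\qquad X_t=x+\int_0^tX_s(\mu\,\ud s+\sigma\,\ud B_s)+\nu_t-\int_0^t\eta_s\ud s.
\]
With $\alpha>0$, the payoffs of the firm and of the investor are
\[
\JF(\eta,\nu)=\E\int_0^\infty\e^{-\bar\rho t}\pi(X_t^+)\ud t,\qquad
\JI(\eta,\nu)=\E\Big[\int_0^\infty\e^{-\rho t}\Pi(R_t,X_t)\ud t-\alpha\int_{[0,\infty)}\e^{-\rho t}\ud\nu_t\Big].
\]
Since $\Pi$ is defined on $[0,\infty)^2$, we set $\JI=-\infty$ unless $X\ge0$.

It is convenient to detrend the capacity. Put $Y_t\triangleq\e^{(\mu-\sigma^2/2)t+\sigma B_t}$ and
\[
N_t\triangleq\int_{[0,t]}\frac{\ud\nu_s}{Y_s},\qquad \Lambda_t\triangleq\int_0^t\frac{\eta_s\ud s}{Y_s},\qquad \xi\triangleq x+N-\Lambda,
\]
so that $X=Y\xi$. We identify $\nu$ with $N$.

A \emph{strategy} is a map $S:\mathcal A_F\to\mathcal A_I$ such that, for every stopping time $\tau$, controls that agree a.e.\ on $[0,\tau]$ have images that agree on $[0,\tau]$. A \emph{boundary} is a nondecreasing right-continuous function $c:(0,\infty)\to[0,\infty)$ of polynomial growth. The associated strategy $S^c$ reflects $X$ at $c(R)$, and is given by
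\begin{equation}\label{eq:Nc}
N^c_t\triangleq\sup_{s\le t}\big[c(R_s)/Y_s+\Lambda_s-x\big]^+ .
\end{equation}

\begin{definition}\label{def:eq}
A pair $(\eta^*,S)$ with finite payoffs is an equilibrium at $(r,x)$ if
\[
\JF(\eta^*,S(\eta^*))\ge\JF(\eta,S(\eta))\quad\text{and}\quad\JI(\eta^*,S(\eta^*))\ge\JI(\eta^*,\nu)
\]
for all $(\eta,\nu)\in\mathcal A_F\times\mathcal A_I$. A boundary $c$ is an equilibrium boundary if, for each $(r,x)$, there is an equilibrium of the form $(\eta^*,S^c)$ on some filtered probability space.
\end{definition}

Set $\delta\triangleq\rho-\mu$ and $g\triangleq\Pi_x-\alpha\delta$. The investment boundary $a$ of \cite{DGT} is defined by $g(r,a(r))=0$.

\begin{remark}\label{rem:notion}
These are the inequalities verified for $\sigma=0$ and $\mu\le0$ in \cite[Theorem 1 and Corollary 1]{DGT}, with $S=S^a$. In that case $S^a(\eta)$ is the unique best reply to every $\eta$ \cite[Theorem 3]{DGT}. The solution of \cite{DGT} is therefore singled out in two ways: it uses the only equilibrium boundary, and it is the best equilibrium for the firm. We study both selections for $\mu>0$. Some selection is needed, since an investor who ignores $R$ supports $\eta=0$.
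\end{remark}

\subsection{Main results, part 1: the game without noise}
Let $k\triangleq\mu/\etam$.

\begin{assumption}\label{ass:gen}
We have $0<\mu<\rho$. The functions $\pi,\Pi\ge0$ are continuous and $\pi$ is strictly increasing. The derivative $\Pi_x$ is continuous on $(0,\infty)^2$, and $\Pi_x(r,\cdot)$ decreases strictly from $+\infty$ to $0$. The function $a$ is nondecreasing and $a(r)\e^{-kr}\to0$ as $r\to\infty$.
\end{assumption}

\begin{theorem}[\bf Unravelling]\label{thm:unravel}
Let Assumption \ref{ass:gen} hold and $\sigma=0$. If $(\eta^*,S)$ is an equilibrium and $\eta^*$ is deterministic, then $\eta^*=0$ a.e.\ and there is no investment after time zero.
\end{theorem}

The other results concern the benchmark of \cite{DGT}, which is a special case.

\begin{assumption}\label{ass:CD}
We have $0<\mu<\rho\wedge\bar\rho$, $\pi(x)=x$ and $\Pi(r,x)=x^\beta r^\gamma$ with $\beta,\gamma\in(0,1)$.
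\end{assumption}

Put $\bar\delta\triangleq\bar\rho-\mu$ and $p\triangleq\gamma/(1-\beta)$. Besides $a$, we need the boundary $\hat a<a$ of an investor who expects no further abatement:
\[
a(r)=\Big(\frac{\beta}{\alpha(\rho-\mu)}\Big)^{\frac1{1-\beta}}r^p,\qquad
\hat a(r)\triangleq\Big(\frac{\beta}{\alpha(\rho-\beta\mu)}\Big)^{\frac1{1-\beta}}r^p .
\]
Define
\[
r_2\triangleq\frac{p\,\etam}{\mu},\qquad q(r)\triangleq\Big(\frac r{r_2}\,\e^{1-r/r_2}\Big)^\gamma,\qquad
\lambda(r)\triangleq\frac{(\rho-\beta\mu)q(r)-(\rho-\mu)}{1-q(r)} .
\]
The function $q$ increases from $0$ to $1$ on $[0,r_2]$, so $\lambda$ has a unique zero $r_1\in(0,r_2)$. Our boundary is the continuous increasing function
\begin{equation}\label{eq:astar}
a^*(r)\triangleq a(r)\wedge\sup_{s\ge r}\hat a(s)\e^{k(r-s)}=
\begin{cases}
a(r),&r\le r_1,\\
\hat a(r_2)\e^{k(r-r_2)},&r_1\le r\le r_2,\\
\hat a(r),&r\ge r_2 .
\end{cases}
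\end{equation}
For $r<r_2$, let $L$ be a random variable with
\begin{equation}\label{eq:law}
\P(L>l)=\exp\Big(-\frac1\etam\int_{r\vee r_1}^l\lambda(s)\ud s\Big),\qquad r\vee r_1\le l<r_2 .
\end{equation}
Near $r_2$ the rate $\lambda(s)$ is of order $(r_2-s)^{-2}$. Hence $L$ takes values in $(r\vee r_1,r_2)$ and has a positive density there.

Finally, write $\eta^T\triangleq\etam1_{[0,T)}$ and $T_i\triangleq(r_i-r)^+/\etam$ for $i=1,2$. Let $w_1(r,x)$ be the firm's payoff from $\eta^{T_1}$ against $S^{a^*}$ when $\sigma=0$, and set
\[
w^*(r,x)\triangleq w_1(r,x)\vee(x/\bar\delta),\qquad b^*(r)\triangleq\inf\{x>0:w_1(r,x)\le x/\bar\delta\}.
\]
We will see that $b^*>a^*$ on $(0,r_1)$ and $b^*=a^*$ on $[r_1,\infty)$. The \emph{abatement region} is
\[
\mathcal B\triangleq\{(r,x)\in(0,\infty)^2:r<r_2,\ x<b^*(r)\}.
\]

\begin{theorem}[\bf Randomized equilibrium]\label{thm:mixed}
Let Assumption \ref{ass:CD} hold and $\sigma=0$.
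\begin{itemize}
\item[(i)] The function $a^*$ is an equilibrium boundary, and it is the only one. The corresponding payoff of the firm is $w^*$.
\item[(ii)] Every equilibrium at $(r,x)$ satisfies $\JF\le w^*(r,x)$ and $R_\infty\le r\vee r_2$ a.s.
\item[(iii)] Consider an equilibrium with $\JF=w^*(r,x)$. If $r\ge r_2$ or $x>b^*(r)$, the firm never abates. If $(r,x)\in\mathcal B$, then $R_t=(r+\etam t)\wedge L$ for all $t$, where $L$ has the law \eqref{eq:law}.
\end{itemize}
\end{theorem}

\begin{remark}
On the exponential arc, capacity grows at rate $\mu$ whether the firm abates or quits. The investor's marginal unit earns the excess flow $\alpha[(\rho-\beta\mu)q-\delta]$, and it loses $\alpha(1-q)$ when the firm quits. The rate $\lambda$ balances the two. For the values $\mu=0.0741$, $\rho=0.3$, $\beta=0.55$, $\gamma=0.5$ and $\etam=1$ of \cite[Section 6]{DGT}, we get $r_1\approx6.4$ and $r_2\approx15.0$. As $\mu\downarrow0$ we have $r_1\to\infty$, so the boundary $a$ is recovered.
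\end{remark}

\subsection{Main results, part 2: vanishing noise}
Convergence in law of abatement paths refers to the topology of locally uniform convergence.

\begin{theorem}[\bf Zero-noise limit]\label{thm:limit}
Let Assumption \ref{ass:CD} hold, $(r,x)\in\mathcal B$ and $\sigma_n\to0$. Let $(\eta^n,S^n)$ be an equilibrium at $(r,x)$ for the volatility $\sigma_n$, with abatement $R^n$ and firm's payoff $w_n$.
\begin{itemize}
\item[(i)] If $R^n$ converges in law to a deterministic path, that path is constant.
\item[(ii)] We have $\limsup_nw_n\le w^*(r,x)$. If $w_n\to w^*(r,x)$, then $R^n$ converges in law to $((r+\etam t)\wedge L)_{t\ge0}$.
\item[(iii)] If $S^n=S^{c_n}$, where $c_n$ is an equilibrium boundary for $\sigma_n$, then $c_n\to a^*$ locally uniformly and $w_n\to w^*(r,x)$.
\end{itemize}
\end{theorem}

\begin{theorem}[\bf Pure equilibria with small noise]\label{thm:exist}
Let Assumption \ref{ass:CD} hold, $r<r_2$, $x\le a^*(r)$ and $\eps\in(0,\frac12)$. For all sufficiently small $\sigma>0$ there is an equilibrium at $(r,x)$, in the augmented filtration of $B$, with $\JF\ge(1-2\eps)w^*(r,x)$. In this equilibrium the firm abates at the maximum rate until $X$ first reaches a deterministic curve, and never afterwards.
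\end{theorem}

Let $r<r_2$ and $x<a^*(r)$. Letting $\eps$ decrease slowly with $\sigma$ gives pure equilibria with $w_n\to w^*(r,x)$. Along any such sequence, Theorem \ref{thm:limit} yields a lower bound on the error of every deterministic approximation:
\[
\lim_{n\to\infty}\ \inf_{y\in\mathbb R}\E\big[(R^n_t-y)^2\big]=\operatorname{Var}(L)>0,\qquad t\ge T_2 .
\]

\section{Proof of the unravelling theorem}\label{sec:unravel}

Put $D_t\triangleq\e^{-\rho t}Y_t$. Since $D_t=\delta\,\E[\int_t^\infty D_s\ud s\,|\,\mathcal F_t]$, we have, as in \cite{DGT},
\begin{equation}\label{eq:JI}
\JI=\E\int_0^\infty\e^{-\rho t}\big[\Pi(R_t,X_t)-\alpha\delta Y_tN_t\big]\ud t .
\end{equation}
The integrand is strictly concave in $N_t$, with derivative $D_tg(R_t,X_t)$. When $g(R,X)$ is bounded we set
\[
G_t\triangleq\int_t^\infty D_sg(R_s,X_s)\ud s,\qquad U_t\triangleq\E[G_t\,|\,\mathcal F_t],
\]
and we take $U$ c\`adl\`ag.

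\begin{lemma}\label{lem:basic}
Let Assumption \ref{ass:gen} hold and $\sigma\ge0$.
\begin{itemize}
\item[(i)] If $N$ is a best reply to $\eta$ with finite payoff, then
\[
N_t\le N_{t_0-}\vee\sup_{t_0\le s\le t}\big[a(R_s)/Y_s+\Lambda_s-x\big],\qquad0\le t_0\le t .
\]
In particular $N\le N^a$, and every equilibrium boundary satisfies $c\le a$.
\item[(ii)] An admissible $N$ is a best reply to $\eta$ if $X>0$, $g(R,X)$ is bounded and
\begin{equation}\label{eq:FOC}
U\le0,\qquad\int_{[0,\infty)}U_t\,\ud N_t=0 .
\end{equation}
\item[(iii)] In equilibrium, every stopping time $\tau$ satisfies
\begin{equation}\label{eq:IR}
\E\int_\tau^\infty\e^{-\bar\rho t}\big[\pi(Y_t\xi_t)-\pi(Y_t\xi_\tau)\big]\ud t\ge0 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) From $t_0$ on, replace $N$ by the minimum of the two sides. The new control is admissible. Where it differs from $N$, the capacity is lower but still at least $a(R_t)$, so the integrand in \eqref{eq:JI} increases strictly. For the last claim, take $t_0=t=0$ and $x$ small.

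(ii) By concavity, the gain from switching to $N'$ is at most
\[
\E\int_0^\infty D_tg(R_t,X_t)(N'_t-N_t)\ud t=\E\int_{[0,\infty)}U_t\,\ud(N'-N)_t\le0 .
\]

(iii) If the firm stops abating at $\tau$, nothing changes on $[0,\tau]$, and afterwards its capacity is at least $Y_t\xi_\tau$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:unravel}]
We use only that the payoffs are finite, that $N$ is a best reply, and that \eqref{eq:IR} holds. By strict concavity and Jensen's inequality, $N$ is deterministic. By \eqref{eq:IR},
\begin{equation}\label{eq:peak}
\text{there is no $t$ such that}\quad\xi_t=\sup_{s\ge t}\xi_s>\limsup_{s\to\infty}\xi_s .
\end{equation}

We first show that investment ends in finite time. We have $\Lambda\le\etam/\mu$ and $a(R_t)\e^{-\mu t}\to0$. Hence $N\le N^a$ is bounded, and $\xi$ has a limit $\xi_\infty\ge0$. The function $\xi$ is upper semicontinuous and $\xi_0>0$. If $\xi_\infty=0$, then $\xi$ attains its maximum, which contradicts \eqref{eq:peak}. Thus $N_\infty>\Lambda_\infty-x$, and Lemma \ref{lem:basic}(i) shows that $N$ is constant on $[t_0,\infty)$ for large $t_0$.

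Let $T$ be the smallest time such that $N$ is constant on $[T,\infty)$. By \eqref{eq:peak} there is no abatement after $T$, so $\xi_T=\xi_\infty>0$. It remains to exclude $T>0$. In that case $N_t<N_T$ for all $t<T$.

Suppose $X_T<a(R_T)$. For small $h>0$, raise $N$ to $N_T$ on $[T-h,T)$. The capacity on that interval increases and stays below $a(R_t)$. Hence \eqref{eq:JI} increases strictly, a contradiction.

Suppose instead $X_T\ge a(R_T)$. Replace $N$ by $N\wedge(N_T-\eps)$. Wherever the control changes, the new detrended capacity is at least $\xi_\infty-\eps$, so $g$ remains bounded there. The measure of the set of affected times $t<T$ tends to zero with $\eps$. The gain divided by $\eps$ therefore tends to
\[
-\int_T^\infty\e^{-\delta t}g\big(R_T,X_T\e^{\mu(t-T)}\big)\ud t>0,
\]
which is again a contradiction.
\end{proof}

\section{Equilibrium in the zero-noise limit}\label{sec:zero}

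From now on Assumption \ref{ass:CD} is in force. In this section $\sigma=0$, except for objects indexed by $n$. If neither player ever acts again, the net value of a marginal unit of capacity is
\[
\hat u(r,x)\triangleq\int_0^\infty\e^{-\delta t}g(r,x\e^{\mu t})\ud t=\alpha\big[(\hat a(r)/x)^{1-\beta}-1\big].
\]
Notice that $g$ increases in $r$, decreases in $x$, and is bounded on $\{x\ge\hat a(r)/2\}$.

\subsection{Limits of equilibria}
We call a pair of controls $(\eta,N)$ \emph{sustainable} if $N$ is bounded, $X\ge\hat a(R)$, and both \eqref{eq:FOC} and \eqref{eq:IR} hold. Paths of $N$ carry the topology of vague convergence of the measures $\ud N$ on $[0,\infty)$.

\begin{proposition}\label{prop:compact}
Let $0\le\sigma_n\to0$, and let $(R^n,N^n)$ come from an equilibrium at $(r,x)$ for $\sigma_n$. Along a subsequence, $(R^n,N^n)$ converges in law to a pair that is sustainable in its own filtration, and the firm's payoffs converge to that of the limit. In particular, every equilibrium with $\sigma=0$ gives a pair that is sustainable in its own filtration.
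\end{proposition}

\begin{proof}
Let $\Theta_n\triangleq\sup_t\e^{\mu t/2}/Y^n_t$. For large $n$, $\log\Theta_n$ is exponential with parameter $\mu/\sigma_n^2-1$, or zero if $\sigma_n=0$. Thus $\Theta_n\to1$ in every $L^j$ with $j<\infty$. By Lemma \ref{lem:basic}(i), $N^n+\Lambda^n\le C\Theta_n$. This gives tightness. By Skorokhod's representation we may assume, along a subsequence, that
\[
(R^n,N^n,Y^n,\Theta_n)\to(R,N,\e^{\mu\,\cdot},1)\quad\text{a.s.}
\]
Then $\Lambda^n\to\Lambda$ locally uniformly. We equip the limit with the usual augmentation of the filtration of $(R,N)$.

For investment controls bounded by $C\Theta_n$, the integrands in $\JF$ and in \eqref{eq:JI} are bounded by $C'\e^{-(\rho\wedge\bar\rho)t}(1+t^p+Y^n_t\Theta_n)$. For large $n$, the $L^2(\P)$ norms of these bounds are dominated by an integrable function of $t$. So payoffs converge whenever such controls converge a.s.\ for a.e.\ $t$.

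Fix $t_0>0$ and $\eps\in(0,1)$. Let $H$ be a continuous $[0,1]$-valued function of the path $(R_s,\int_0^sN_v\ud v)_{s\le t_0}$, and put $\bar y\triangleq\hat a(R_{t_0})/Y_{t_0}+\Lambda_{t_0}-x$. The deviations
\[
N\vee(\bar y1_{[t_0,\infty)}),\qquad N+\eps H1_{[t_0,\infty)},\qquad\big((1-\eps)N\big)\vee N^{\hat a/2}
\]
can be formed for each $n$. They keep the capacity nonnegative, and they converge in the above sense. Hence none of them is profitable in the limit.

The first deviation has no effect unless $N_{t_0}<\bar y$. On that event, with $\tau_y\triangleq\inf\{t\ge t_0:N_t\ge y\}$, its pathwise gain is
\[
\int_{N_{t_0}}^{\bar y}\int_{t_0}^{\tau_y}\e^{-\delta t}g\big(R_t,\e^{\mu t}(x+y-\Lambda_t)\big)\ud t\,\ud y .
\]
Freezing $R$ and $\Lambda$ at time $t_0$ can only lower $g$. The frozen function decreases in $t$. Its discounted integral over $[t_0,\infty)$ is positive for $y<\bar y$, by the formula for $\hat u$. Hence so is its discounted integral over $[t_0,\tau_y]$, because $\tau_{y}>t_0$. Therefore $N_{t_0}\ge\bar y$ a.s. By right-continuity, $X\ge\hat a(R)$.

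Letting $\eps\to0$ in the second deviation gives $\E[HG_{t_0}]\le0$. Letting $t_0\downarrow t$ gives $U_t\le0$.

Since $X\ge\hat a(R)$, we have $N_t>N^{\hat a/2}_t$ whenever $N_t>0$. By dominated convergence, the gain from the third deviation, divided by $\eps$, tends to
\[
-\E\int_0^\infty\e^{-\delta t}g(R_t,X_t)N_t\,\ud t=-\E\int_{[0,\infty)}U_t\,\ud N_t.
\]
This limit is nonpositive, which proves \eqref{eq:FOC}.

Finally, apply \eqref{eq:IR} in the $n$-th game with $\tau=t_0$ on $\{H>v\}$ and $\tau=\infty$ otherwise. Integrate over $v\in[0,1]$ and pass to the limit. For all but countably many $t_0$ we obtain
\[
\E\Big[H\int_{t_0}^\infty\e^{-\bar\delta s}(\xi_s-\xi_{t_0})\ud s\Big]\ge0 .
\]
Letting $t_0\downarrow t$ shows that the c\`adl\`ag process $\E[\int_t^\infty\e^{-\bar\delta s}(\xi_s-\xi_t)\ud s\,|\,\mathcal F_t]$ is nonnegative. This is \eqref{eq:IR}.
\end{proof}

\subsection{The firm's reply to a boundary}
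Fix a boundary $c\le a$ and put $z_c(r)\triangleq c(r)\e^{-kr}$. The firm's problem against $S^c$ is deterministic, so a random control is optimal if and only if almost all its paths are. Denote the value by $w^c$. By \eqref{eq:Nc},
\begin{equation}\label{eq:xi}
\xi_t=(x-\Lambda_t)\vee\max_{s\le t}\big[c(R_s)\e^{-\mu s}-(\Lambda_t-\Lambda_s)\big],\qquad c(R_s)\e^{-\mu s}\le\e^{kr}z_c(R_s).
\end{equation}
If $c>0$, the last inequality is an equality exactly when $\eta=\etam$ a.e.\ on $[0,s]$.

A tilde marks the processes generated by $\eta\equiv\etam$, and $\theta\triangleq\inf\{t:\tilde N_t>0\}$. Let $K\triangleq\nu-(R-r)$ be investment net of abatement. Integration by parts gives $\bar\delta\JF-x=\int_{[0,\infty)}\e^{-\bar\rho t}\ud K_t$. Under $\eta^T$ there is no investment after $T$, so this quantity equals
\[
F(T)\triangleq\int_{[0,T]}\e^{-\bar\rho t}\ud\tilde K_t=\int_{[0,T]}\e^{-\bar\delta t}\ud\tilde\xi_t,\qquad T\in[0,\infty].
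\]
The next lemma shows that every control is dominated by a lottery over the controls $\eta^T$.

\begin{lemma}\label{lem:lottery}
We have $\bar\delta w^c=x+\sup F$. If a deterministic $\eta$ is optimal, then $F$ attains its supremum on $[0,\infty]$. If moreover all maximizers lie in $[T',T'']$, then $\eta=\etam$ a.e.\ on $[0,T']$ and $R_\infty\le r+\etam T''$.
\end{lemma}

\begin{proof}
Fix a deterministic $\eta$ and let $\phi(t)\triangleq(R_t-r)/\etam$. We claim that $X_t\ge\tilde X_{\phi(t)}$. By \eqref{eq:xi}, $\tilde X_{\phi(t)}=y(\phi(t))$, where $y$ solves $\dot y=\mu y-\etam$ and $y(\phi(s))\le X_s$ for some $s\le t$. Since $X\ge0$ and $\dot\phi\le1$, the difference $\Delta\triangleq X-y\circ\phi$ satisfies $\ud\Delta\ge\mu\dot\phi\,\Delta\,\ud t$. Thus $\Delta_t\ge0$, as claimed.

It follows that $\int_0^sX_v\ud v\ge\int_0^{\phi(s)}\tilde X_v\ud v$. Skorokhod's formula
\[
\nu_t=\sup_{s\le t}\Big[c(R_s)+R_s-r-x-\mu\int_0^sX_v\ud v\Big]^+
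\]
then gives $\nu_t\le\tilde\nu_{\phi(t)}$, that is, $K_t\le\tilde K_{\phi(t)}$.

Let $\psi(s)\triangleq\inf\{t:\phi(t)\ge s\}$. The function $\psi(s)-s$ is nondecreasing, left-continuous and zero at the origin. So $Q([s,\infty])\triangleq\e^{-\bar\rho(\psi(s)-s)}$ defines a probability $Q$ on $[0,\infty]$. By Fubini's theorem,
\[
\bar\delta\JF-x\le\bar\rho\int_0^\infty\e^{-\bar\rho t}\tilde K_{\phi(t)}\ud t=\int_{[0,\infty)}\e^{-\bar\rho\psi(s)}\ud\tilde K_s=\int F\,\ud Q .
\]
This gives the value. If $\eta$ is optimal, $Q$ is carried by the maximizers of $F$. Then $\psi(s)=s$ for $s\le T'$ and $\psi(s)=\infty$ for $s>T''$.
\end{proof}

\begin{lemma}\label{lem:reply}
Let $c=a^*$. Then $w^c=w^*$. If $r\ge r_2$ or $x>b^*(r)$, the only optimal control is zero. If $x=b^*(r)$, zero is optimal. If $(r,x)\in\mathcal B$, the optimal deterministic controls are the $\eta^T$ with $T\in[T_1,T_2]$. In this last case either $\theta<T_1$, or $T_1=0$ and $\tilde N_0>0$.
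\end{lemma}

\begin{proof}
The function $z\triangleq z_{a^*}$ increases strictly on $(0,r_1]$, is constant on $[r_1,r_2]$, and decreases strictly on $[r_2,\infty)$. By \eqref{eq:xi},
\[
\tilde\xi_t=(x-\tilde\Lambda_t)\vee\e^{kr}z(\tilde R_t),\qquad t\le T_2,
\]
and $\tilde\xi$ decreases strictly after $T_2$. Hence $F$ decreases strictly on $[0,\theta]$ and on $[T_2,\infty]$, increases strictly on $[\theta,T_1]$, and is constant on $[\theta\vee T_1,T_2]$. Some of these intervals may be empty. So $\sup F=F(0)\vee F(T_1)$, which gives $w^c=w^*$.

Let $r\ge r_1$. Then $b^*(r)=a^*(r)$. The set of maximizers is $[0,T_2]$ if $x\le a^*(r)$, and $\{0\}$ otherwise.

Let $r<r_1$. Then $F(T_1)=\bar\delta\int_0^\infty\e^{-\bar\delta t}(\tilde\xi_{t\wedge T_1}-x)\ud t$ is convex and nonincreasing in $x$. It is positive for $x\le a^*(r)$ and negative for large $x$. So it has a single zero, which is $b^*(r)>a^*(r)$. For $x>b^*(r)$ the only maximizer is $0$. For $x<b^*(r)$ we have $\theta<T_1$, and the maximizers form $[T_1,T_2]$.

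In view of Lemma \ref{lem:lottery}, it remains to consider $(r,x)\in\mathcal B$ and a control equal to $\etam$ on $[0,T_1]$. Then $\xi_{T_1}=\e^{kr}\max z>x-\Lambda_{T_1}$, and \eqref{eq:xi} gives $\xi_t\le\xi_{T_1}$ for $t\ge T_1$. The control is optimal if and only if equality holds for all such $t$. Equality at $t$ means that, for some $s\in[T_1,t\wedge T_2]$, the rate is $\etam$ on $[0,s]$ and zero on $[s,t]$. This proves the claim.
\end{proof}

\subsection{An upper bound for all equilibria}
The next result makes no assumption on the form of the investor's strategy.

\begin{proposition}\label{prop:ceiling}
A sustainable pair satisfies $X\le a^*(R)$ on the random set $\Gamma\triangleq\{t:U_t=0\}$. Consequently $N\le N^{a^*}$, $\JF\le w^*(r,x)$ and $R_\infty\le r\vee r_2$.
\end{proposition}

\begin{proof}
Statements about $\Gamma$ hold up to evanescent sets. Since $\ud N$ is carried by $\Gamma$,
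\begin{equation}\label{eq:last}
N_t=\sup\{N_s:s\in\Gamma\cap[0,t]\},\qquad\sup\emptyset=0 .
\end{equation}

\emph{Step 1: $X\le a(R)$ on $\Gamma$.} Otherwise the optional section theorem gives a stopping time $\tau$, finite with positive probability, at which $U=0$ and $X>a(R)$. Let $\tau'>\tau$ be the next time at which $X\le a(R)$. On $\{\tau<\infty\}$,
\[
0=U_\tau=\E\Big[\int_\tau^{\tau'}\e^{-\delta t}g(R_t,X_t)\ud t+U_{\tau'}\,\Big|\,\mathcal F_\tau\Big]<0,
\]
which is impossible.

\emph{Step 2: the exponential bound.} Fix $r_0>0$ and $k'\in(0,k)$. Let $A\ge0$ be the smallest constant such that $X\e^{-k'R}\le A$ on $\Gamma\cap\{R\ge r_0\}$. It is finite by Step 1. We claim that
\[
A\le\hat A\triangleq\sup_{s\ge r_0}\hat a(s)\e^{-k's}.
\]
Suppose not, and let $\eps\in(0,1)$. By the section theorem there is a stopping time, finite with positive probability, at which $U=0$, $R\ge r_0$ and $(1+\eps)X\e^{-k'R}\ge A$. Condition on its being finite and restart the clock there. Conditions \eqref{eq:FOC} and \eqref{eq:IR} are preserved, and now $0\in\Gamma$. By Step 1, the random initial state $(R_0,X_0)$ lies in the set
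\[
\{(s,y):s\ge r_0,\ A\e^{k's}/2\le y\le a(s)\},
\]
which is compact and does not depend on $\eps$.

Let $\omega\triangleq\mu-k'\etam\in(0,\mu)$. Then $\Lambda_s\le\etam(1-\e^{-\omega s})/\omega$. For $s\in\Gamma$ we get
\[
\xi_s\le A\e^{k'R_s-\mu s}\le(1+\eps)X_0\e^{-\omega s}\le(1+\eps)X_0-\frac{\omega X_0}\etam\Lambda_s .
\]
By \eqref{eq:last}, $\xi_t=\sup_{s\in\Gamma\cap[0,t]}[\xi_s-(\Lambda_t-\Lambda_s)]$. Hence
\[
\xi_t\le(1+\eps)X_0-\Big(1\wedge\frac{\omega X_0}\etam\Big)\Lambda_t,\qquad t\ge0 .
\]
Now \eqref{eq:IR} at time zero gives $\E\int_0^\infty\e^{-\bar\delta t}\Lambda_t\ud t\le C\eps$. For each $t$, both $\Lambda_t$ and $R_t-R_0\le\e^{\mu t}\Lambda_t$ therefore tend to zero in probability as $\eps\to0$. Since $X_t\ge\e^{\mu t}(X_0-\Lambda_t)$ and $g(R,X)$ is bounded,
\[
0=\E[U_0]\le\E[\hat u(R_0,X_0)]+o(1)\le\alpha\big[\big((1+\eps)\hat A/A\big)^{1-\beta}-1\big]+o(1).
\]
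This is impossible for small $\eps$, which proves the claim. Let $k'\uparrow k$ along a sequence and let $r_0$ range over the rationals. Together with Step 1 and \eqref{eq:astar}, this gives $X\le a^*(R)$ on $\Gamma$.

\emph{Step 3: consequences.} By \eqref{eq:last} we have $N\le N^{a^*}$, so $\JF\le w^*$ by Lemma \ref{lem:reply}. Next let $\tau\triangleq\inf\{t:R_t\ge r_2\}$. On $\{\tau<\infty\}$ we have $X_\tau\ge\hat a(R_\tau)=a^*(R_\tau)$. After $\tau$, the capacity is at most the one generated by $S^{a^*}$ from $(R_\tau,X_\tau)$. By Lemma \ref{lem:reply}, the pathwise continuation payoff is at most $X_\tau/\bar\delta$, and it is strictly smaller if $R_\infty>R_\tau$. By \eqref{eq:IR}, this last event has probability zero.
\end{proof}

\subsection{The law of the quitting time}
\begin{lemma}\label{lem:law}
Let $(r,x)\in\mathcal B$, let $T\in[T_1,T_2]$ be a stopping time, and take $\eta=\eta^T$ and $N=N^{a^*}$. If \eqref{eq:FOC} holds, then $r+\etam T$ has the law \eqref{eq:law}. Conversely, if it has this law, then \eqref{eq:FOC} holds in the filtration generated by $(1_{\{T\le t\}})_{t\ge0}$.
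\end{lemma}

\begin{proof}
On $[\theta,T]$ we have $X=a^*(R)$, and $N$ increases strictly. After $T$ neither player acts, so $G_t=\e^{-\delta t}\hat u(R_T,X_t)\le0$ for $t\ge T$. For $s\in[r_1,r_2)$, direct calculation gives
\[
\hat u(s,a^*(s))=-\alpha(1-q(s)),\qquad g(s,a^*(s))=\alpha(1-q(s))\lambda(s).
\]
Also $\hat u(r_2,a^*(r_2))=0$. Hence, for $t\in[T_1,T_2)$,
\begin{equation}\label{eq:haz}
\E[1_{\{T>t\}}G_t]=\alpha\int_{(t,T_2)}\e^{-\delta s}\big(1-q(\tilde R_s)\big)\big[\lambda(\tilde R_s)\P(T>s)\ud s-\P(T\in\ud s)\big].
\end{equation}

Assume \eqref{eq:FOC}. By right-continuity $U=0$ on $[\theta,T)$, so \eqref{eq:haz} vanishes for all $t$. Thus $\P(T\in\ud s)=\lambda(\tilde R_s)\P(T>s)\ud s$ on $(T_1,T_2)$. It remains to exclude an atom at $T_1$. The last assertion of Lemma \ref{lem:reply} gives $U_\theta=0$. Since $g(R,X)=0$ on $[\theta,T_1)$, we get $\E[G_{T_1}]=0$. Subtracting \eqref{eq:haz} at $t=T_1$ gives $(1-q(\tilde R_{T_1}))\P(T=T_1)=0$, as required.

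Conversely, under \eqref{eq:law} the right-hand side of \eqref{eq:haz} vanishes, so $U=0$ on $[T_1,T)$. For $t<T_1$ we have $U_t=\int_t^{T_1}\e^{-\delta s}g(R_s,X_s)\ud s$. This is zero for $t\ge\theta$, and it is negative for $t<\theta$, because $X>a(R)$ there. After $T$ we have $U=G\le0$. Since $\ud N$ is carried by $[\theta,T)$, \eqref{eq:FOC} holds.
\end{proof}

\subsection{Uniqueness of the boundary}
\begin{lemma}\label{lem:floor}
Let $c\le a$ be a boundary. Suppose that for every $(r,x)$ there is a sustainable pair $(\eta,N^c)$ in which $\eta$ is optimal against $S^c$. Then $c=a^*$.
\end{lemma}

\begin{proof}
Since $x\vee c(r)=X_0\ge\hat a(r)$ for all $x$, we have $c\ge\hat a$. For $x<c(r)$ we have $N_0>0$ and hence $U_0=0$. So $c\le a^*$ by Proposition \ref{prop:ceiling}.

Suppose $c(r_0)<a^*(r_0)$. Then $r_0<r_2$. Write $z=z_{a^*}$, choose $\zeta\in(z_c(r_0),z(r_0))$, and put
\[
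\bar r\triangleq\sup\{s\in[r_0,r_2]:z_c(s)<\zeta\}.
\]
Near $r_2$ we have $z_c\ge z_{\hat a}>\zeta$, so $\bar r<r_2$. By right-continuity, $\bar r>r_0$ and $z_c\ge\zeta$ on $[\bar r,r_2]$. We can therefore choose $r\in[r_0,\bar r)$, arbitrarily close to $\bar r$, with $z_c(r)<\zeta$.

Start the game from this $r$ and from $x=\zeta\e^{kr}>c(r)$. With $\bar t\triangleq(\bar r-r)/\etam$ we have $0<\theta\le\bar t$. Under $\eta^{T_2}$, formula \eqref{eq:xi} gives $\xi\ge x-(\bar r-r)$ on $[0,\bar t)$, $\xi\ge x$ on $[\bar t,T_2]$, and $\xi\ge xz(r_2)/\zeta$ afterwards. Hence, for $r$ close to $\bar r$,
\[
F(T_2)\ge\e^{-\bar\delta T_2}x\big(z(r_2)/\zeta-1\big)-(\bar r-r)>0 .
\]
Let $T'$ be the infimum of the maximizers of $F$. By right-continuity $F(T')>0$, so $\tilde N_{T'}>0$. By Lemma \ref{lem:lottery}, almost surely $\eta=\etam$ on $[0,T']$. Thus $\ud N$ charges $[\theta,\theta+h]$ for every $h>0$, and $U_\theta=0$. For $t<\theta$,
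\[
X_t\le x\e^{\mu t}=\zeta\e^{kR_t}<a^*(R_t)\le a(R_t).
\]
Therefore $\E[U_0]=\int_0^\theta\e^{-\delta t}g(R_t,X_t)\ud t>0$, which contradicts \eqref{eq:FOC}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:mixed}]
For $(r,x)\in\mathcal B$, take $\eta=\eta^T$ with $r+\etam T=L$. By Lemmas \ref{lem:reply}, \ref{lem:law} and \ref{lem:basic}(ii), the pair $(\eta,S^{a^*})$ is an equilibrium. For $(r,x)\notin\mathcal B$, take $\eta=0$, which is optimal by Lemma \ref{lem:reply}. Then $U_t=\e^{-\delta t}\hat u(r,X_t)\le0$. Investment occurs only at time zero, and only if $r\ge r_2$ and $x<\hat a(r)$, in which case $U_0=0$. So \eqref{eq:FOC} holds, and $a^*$ is an equilibrium boundary. Uniqueness follows from Lemma \ref{lem:basic}(i), Proposition \ref{prop:compact} and Lemma \ref{lem:floor}.

We prove (ii) and (iii) for all sustainable pairs, which suffices by Proposition \ref{prop:compact}. Part (ii) is Proposition \ref{prop:ceiling}. If $\JF=w^*$, both inequalities in $\JF(\eta,N)\le\JF(\eta,N^{a^*})\le w^*$ are equalities. So $N=N^{a^*}$ and $\eta$ is optimal against $S^{a^*}$. Lemmas \ref{lem:reply} and \ref{lem:law} now give (iii).
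\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:limit}]
By Proposition \ref{prop:compact}, every subsequence has a further subsequence with a sustainable limit. In that limit $N$ is a best reply, by Lemma \ref{lem:basic}(ii). Part (i) then follows from the proof of Theorem \ref{thm:unravel}. Part (ii) follows from the second paragraph of the preceding proof.

For (iii), recall that $c_n\le a$. By Helly's theorem, every subsequence has a further subsequence that converges to a boundary $c\le a$ at the continuity points of $c$. It suffices to show that $c=a^*$ and that $w_n\to w^c$ along it.

Take any initial state, equilibria $(\eta^n,S^{c_n})$ at that state, and a sustainable limit point $(\eta,N)$. Since $c$ is nondecreasing and right-continuous, $\limsup_nc_n(s_n)\le c(s)$ whenever $s_n\to s$. By \eqref{eq:Nc}, $N\le N^c$.

Next let $T\in(0,\infty)$ be such that $c$ is continuous at $\tilde R_T$, and let the firm deviate to $\eta^T$. For a.e.\ $t$, the supremum defining $N^c_t$ can be restricted to times $s$ at which $c$ is continuous at $R_s$. Hence $\liminf_nN^{c_n}_t\ge N^c_t$. By Fatou's lemma, the equilibrium payoffs have lower limit at least $(x+F(T))/\bar\delta$. Such times $T$ are dense and $F$ is right-continuous, so Lemma \ref{lem:lottery} gives
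\[
w^c\le\JF(\eta,N)\le\JF(\eta,N^c)\le w^c .
\]
Thus the firm's payoffs converge to $w^c$, $N=N^c$, and $\eta$ is optimal against $S^c$. The initial state was arbitrary, so Lemma \ref{lem:floor} yields $c=a^*$. The convergence is locally uniform because the $c_n$ are monotone and $a^*$ is continuous.
\end{proof}

\section{Construction of equilibria with small noise}\label{sec:noise}

The construction promises the firm a capacity path $f$ slightly below the noiseless one. The firm quits as soon as its current capacity is worth as much as the rest of that promise. We do not need to compute the rate at which the noise causes this to happen, since Theorem \ref{thm:limit} determines it in the limit.

\begin{proof}[\bf Proof of Theorem \ref{thm:exist}]
Let $X^*_t\triangleq a^*(\tilde R_{t\wedge T_2})\e^{\mu(t-T_2)^+}$. Then $\e^{-\mu t}X^*_t$ is nondecreasing and $w^*(r,x)=\int_0^\infty\e^{-\bar\rho t}X^*_t\ud t$. Define
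\[
f(t)\triangleq(1-\eps-\eps\e^{-t})X^*_t,\qquad h(t)\triangleq\bar\delta\int_t^\infty\e^{-\bar\rho(s-t)}f(s)\ud s .
\]
The function $\e^{-\mu t}f(t)$ increases strictly, and $\e^{-\mu t}h(t)$ is an average of its future values. So $\dot f\ge\mu f$ a.e., $h\in C^1$, $f<h$, and $h(T_2)\le(1-\eps)\hat a(r_2)$.

\emph{Step 1: after the firm has quit.} This is the problem of the isolated investor (cf.\ \cite[Section 5.1]{DGT}). Let $m>0$ solve $\frac12\sigma^2m(m+1)-\mu m=\rho$, and define $\hat a_\sigma$ by
\[
g(s,\hat a_\sigma(s))=\kappa\triangleq\alpha(1-\beta)(\mu+\rho/m).
\]
As $\sigma\to0$ we have $m\to\infty$, and hence $\hat a_\sigma\to\hat a$. We take $\sigma$ so small that $h(T_2)<\hat a_\sigma(r_2)$. For $y\in\mathbb R$, put
\[
\bar g(s,y)\triangleq g(s,y\vee\hat a_\sigma(s)),\qquad
\hat u_\sigma(s,y)\triangleq\alpha\Big[\frac{(m+1)v^{1-\beta}-(1-\beta)v^{m+1}}{m+\beta}-1\Big],
\]
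where $v=\hat a_\sigma(s)/(y\vee\hat a_\sigma(s))$. The function $\bar g$ takes values in $[-\alpha\delta,\kappa]$. It is nondecreasing in $s$ and nonincreasing in $y$. Let
\[
\mathcal G\triangleq\tfrac12\sigma^2y^2\partial_{yy}+(\mu+\sigma^2)y\,\partial_y-\delta .
\]
The function $\hat u_\sigma(s,\cdot)$ is bounded and $C^1$. It vanishes for $y\le\hat a_\sigma(s)$, where $\bar g=\kappa>0$. For larger $y$ it is negative and solves $\mathcal G\hat u_\sigma+\bar g=0$. It\^o's formula gives
\[
\hat u_\sigma(s,y)=\inf_\tau\E\int_0^\tau D_t\,\bar g(s,yY_t)\ud t .
\]

\emph{Step 2: the investor's boundary.} The \emph{free path} $(R^{t,y},Z^{t,y})$ starts at time $t$ from $(\tilde R_t,y)$ and receives no investment. It abates at rate $\etam$ until the first time $s\ge t$ with $Z^{t,y}_s\ge h(s)$, and not afterwards. Set
\[
u(t,y)\triangleq\inf_{\tau\ge t}\E\int_t^\tau\frac{D_s}{D_t}\,\bar g(R^{t,y}_s,Z^{t,y}_s)\ud s\in[-\alpha,0].
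\]
A higher starting point gives earlier quitting, lower $R$ and higher $Z$. So $u$ is nonincreasing in $y$. Comparison with immediate quitting gives $u(t,y)\ge\hat u_\sigma(\tilde R_t,y)$, with equality for $y\ge h(t)$.

The curve $h$ is positive and $C^1$, so the diffusion with full abatement crosses it immediately after touching it. The quitting time is therefore a.s.\ continuous at each given $(t,y)$. By dominated convergence, $u$ is continuous.

We use the following standard fact \cite[Section 2]{PS}. For a continuous cost process with integrable supremum, the value process of the stopping problem is a submartingale, and it is a martingale until it first meets the cost process. Here, up to the quitting time of a free path,
\begin{equation}\label{eq:snell}
D_su(s,Z_s)+\int_t^sD_v\,\bar g(\tilde R_v,Z_v)\ud v
\end{equation}
is a submartingale, and it is a martingale until $u(s,Z_s)$ first vanishes.

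For $t\le T_2$ let $\ell(t)\triangleq\max\{y:u(t,y)=0\}$. This function is bounded and upper semicontinuous, and $\ell(t)\ge\hat a_\sigma(\tilde R_t)$.

\emph{Step 3: $\ell\ge f$ for small $\sigma$.} Choose $d\in(0,\etam/(2\mu))$ such that $f+d<h\wedge a(\tilde R)$ on $[0,T_2]$. On the set $\mathcal O\triangleq\{(t,y):t\le T_2,\ y\le f(t)+d\}$ we have $\bar g(\tilde R_t,y)\ge g_0$, where $g_0>0$ does not depend on $\sigma$. Let
\[
\varphi(t,y)\triangleq-\alpha d^{-2}\big([y-f(t)]^+\big)^2 .
\]
For $f(t)<y<f(t)+d$,
\[
(\partial_t-\etam\partial_y+\mathcal G)\varphi\ge2\alpha d^{-2}(y-f)\big(\etam-\mu d-\sigma^2y\big)-\alpha d^{-2}\sigma^2y^2 .
\]
For small $\sigma$ this is at least $-g_0$. Hence \eqref{eq:snell}, with $\varphi$ in place of $u$, is a submartingale as long as the free path stays in $\mathcal O$.

Stop the free path when $u$ vanishes, when it reaches $f+d$, or at time $T_2$. In each case $u\ge\varphi$. Indeed, $\varphi\le0$ everywhere, $\varphi=-\alpha$ at $f+d$, and $u(T_2,y)=0$ for $y\le h(T_2)$. Since \eqref{eq:snell} is a martingale up to that time, $u\ge\varphi$ on $\mathcal O$. In particular $u(t,f(t))=0$.

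\emph{Step 4: the controls, and optimality for the investor.} On $[0,T_2]$, let $\Lambda$ correspond to the rate $\etam$ and define
\[
N_t\triangleq\sup_{s\le t}\big[\ell(s)/Y_s+\Lambda_s-x\big]^+,\qquad X\triangleq Y(x+N-\Lambda),\qquad T\triangleq\inf\{t:X_t\ge h(t)\}.
\]
By upper semicontinuity of $\ell$, the process $N$ is right-continuous and $\ud N$ is carried by $\{X=\ell\}$. Also $T\le T_2$, because $\ell(T_2)>h(T_2)$. We claim that
\[
M_t\triangleq D_tu(t,X_t)+\int_0^tD_s\,\bar g(\tilde R_s,X_s)\ud s
\]
is a martingale up to $T$.

For $j\in\mathbb N$ put $N^-\triangleq2^{-j}\lfloor2^jN\rfloor$ and $N^+\triangleq N^-+2^{-j}$, and define $X^\pm$ and $M^\pm$ accordingly. The controls $N^\pm$ have the same finitely many jump times in $(0,T_2]$, and $X_t=\ell(t)$ at each of them. Between jumps, $X^\pm$ follow free paths until they reach $h$.

Since $X^-\le X$, the function $u$ vanishes on both sides of each jump of $X^-$. So $M^-$ is continuous, and by \eqref{eq:snell} it is a submartingale up to $T$. Since $X^+>\ell$, the process $M^+$ is a martingale between jumps, up to $T^+\triangleq\inf\{t:X^+_t\ge h(t)\}\le T$. Its jumps are nonpositive, because $u$ is nonincreasing in $y$. So $M^+$ is a supermartingale up to $T^+$.

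As $j\to\infty$, both $M^\pm$ converge to $M$ uniformly on $[0,T_2]$, and they are dominated by $C\sup_{t\le T_2}D_t$. In particular $M$ is continuous. Moreover $T^+\uparrow T$, because $X$ has no downward jumps. Hence $M_{\cdot\wedge T}$ is both a submartingale and a supermartingale, which proves the claim.

Now let $\eta^*\triangleq\eta^T$. Let $\nu^*$ follow $N$ on $[0,T]$ and reflect the capacity at $\hat a_\sigma(R_T)$ afterwards. It is admissible because the barriers are bounded. From here on, $(R,X)$ denotes the resulting state. We have $X\ge\hat a_\sigma(R)$, so $g(R,X)=\bar g(R,X)$ is bounded.

Put $V_t\triangleq u(t,X_t)$ for $t\le T$ and $V_t\triangleq\hat u_\sigma(R_T,X_t)$ for $t\ge T$. The two definitions agree at $T$. The process $D_tV_t+\int_0^tD_sg(R_s,X_s)\ud s$ is a martingale. Up to $T$ this is the claim above. After $T$ it follows from It\^o's formula, since $\partial_y\hat u_\sigma=0$ at the barrier. As $V$ is bounded and $\E[D_t]\to0$, we get $U=DV$. Thus \eqref{eq:FOC} holds, and $\nu^*$ is a best reply to $\eta^*$ by Lemma \ref{lem:basic}(ii).

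\emph{Step 5: optimality for the firm.} For a stopping time $\tau$, let $W_\tau\triangleq\E[\int_\tau^\infty\e^{-\bar\rho t}X_t\ud t\,|\,\mathcal F_\tau]$. On $\{T\le\tau<\infty\}$ there is no further abatement, so $W_\tau\ge\e^{-\bar\rho\tau}X_\tau/\bar\delta$. In particular,
\[
W_T\ge\e^{-\bar\rho T}h(T)/\bar\delta=\int_T^\infty\e^{-\bar\rho t}f(t)\ud t .
\]
Before $T$ we have $f\le X<h$, by Step 3. Hence, on $\{\tau<T\}$,
\[
W_\tau\ge\int_\tau^\infty\e^{-\bar\rho t}f(t)\ud t=\e^{-\bar\rho\tau}h(\tau)/\bar\delta\ge\e^{-\bar\rho\tau}X_\tau/\bar\delta .
\]
Given $\eta\in\mathcal A_F$, let $\tau(\eta)\triangleq\inf\{t:\int_0^t(\eta_s-\eta^*_s)\ud s\ne0\}$ and $S(\eta)\triangleq\nu^*_{\cdot\wedge\tau(\eta)}$. This is a strategy, and $S(\eta^*)=\nu^*$. A firm that deviates at $\tau=\tau(\eta)$ receives no more capital, so its continuation payoff is at most $\e^{-\bar\rho\tau}X_\tau/\bar\delta\le W_\tau$. Therefore $(\eta^*,S)$ is an equilibrium. Finally,
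\[
\JF=W_0\ge\int_0^\infty\e^{-\bar\rho t}f(t)\ud t\ge(1-2\eps)w^*(r,x).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

In the Cobb--Douglas benchmark, and in the sense of Definition \ref{def:eq}, the condition $\mu\le0$ of \cite{DGT} cannot be weakened: with any positive growth, no deterministic equilibrium of the noiseless game contains abatement. Abatement is still possible, but only if the investor is uncertain about when it will end. In the noiseless game it cannot be pushed beyond the level $\gamma\etam/((1-\beta)\mu)$. Arbitrarily small profit shocks are enough to supply the required uncertainty.

Two questions remain open here. The first is whether equilibrium boundaries exist for $\sigma>0$. If they do, Theorem \ref{thm:limit} identifies their limit. The second is the vanishing-noise behaviour of the game in which the firm also plays a feedback strategy, so that the investor can influence the time at which it quits.

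\end{document}
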